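\documentclass[twoside]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand{\Hh}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\bigskip\textbf{#1.-}\qquad}
\newcommand{\step}[1]{\bigskip Step #1 .-}

\begin{document}

\title{{\Large \textbf{Damped waves, time reversal and loss of regularity}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phung's error estimate for iterative time reversal assumes that the iterates
stay bounded in $H^2\times H^1$. We prove this assumption for a square damped
on a lateral strip, when the control time is large enough. We also show that
it fails, for every control time and suitable data, once a suitable open set
of arbitrarily small area is added to the strip. In a convex or $C^2$ domain,
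the norm of the $j$-th iterate is always $O(j)$, and for given data it is
$O(j^{3/4+\varepsilon})$ for almost every control time. Both exponents are
optimal. The examples live in the square, and their damping regions have
infinitely many components.
\end{abstract}

\section{The damped wave equation and time reversal}

Let $\Omega$ be a bounded connected open subset of $\R^n$, convex or of class
$C^2$, and let $\omega\subset\Omega$ be open and non-empty. Our object is the
equation
\begin{equation}\label{damped}
\left\{
\begin{array}{rl}
\partial_t^2w-\Delta w+1_\omega\partial_tw=0&\quad\text{in }\Omega\times(0,T),\\
w=0&\quad\text{on }\partial\Omega\times(0,T).
\end{array}\right.
\end{equation}
The energy space $\Hh=H_0^1(\Omega)\times L^2(\Omega)$ carries the norm
$\|(u_0,u_1)\|^2=\int_\Omega|\nabla u_0|^2+|u_1|^2$. Undamped waves are
generated by the skew-adjoint operator $A(u_0,u_1)=(u_1,\Delta u_0)$. Put
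$\langle A\rangle=(1-A^2)^{1/2}$, $\Hh_s=D(\langle A\rangle^s)$ and
$\|X\|_s=\|\langle A\rangle^sX\|$. In particular
$\Hh_1=(H^2\cap H_0^1)(\Omega)\times H_0^1(\Omega)$.

\bigskip

In \cite[Section 2.2]{Ph}, K. D. Phung steers a wave from
$(v_0,v_1)\in\Hh_1$ towards $(v_{0d},v_{1d})\in\Hh_1$ as follows. With $u$ the
undamped wave starting from $(v_0,v_1)$, set
\begin{equation}\label{iter}
X_0=(v_{0d},-v_{1d})-(u,-\partial_tu)(\cdot,T),\qquad
X_{j+1}=(-w^{(j)},\partial_tw^{(j)})(\cdot,T),
\end{equation}
where $w^{(j)}$ solves (\ref{damped}) with initial data $X_j$. The velocities
of $w^{(0)},\dots,w^{(2N+1)}$ on $\omega$ combine into a control which misses
the target by $\|X_{2N+2}\|$. For $\beta\in(0,1)$ and $T$ large,
\cite[Theorem 2.2]{Ph} bounds the square of this error by
$CM[\ln(1+2N)]^{-2\beta}$, under the assumption
\begin{equation}\label{M}
M=\sup_{j\geq0}\|X_j\|_1^2<+\infty .
\end{equation}

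Is (\ref{M}) automatic? The damped equation keeps the $\Hh_1$ norm bounded for
all times, and a reversal preserves this norm. So the question is whether
alternating the two can move energy to high frequencies, and how fast. We
measure this by the growth exponents
\[
g_s=\limsup_{j\to\infty}\frac{\ln(1+\|X_j\|_s)}{\ln j},\qquad 0\leq s\leq1 .
\]
Our first result holds in every geometry.

\head{Theorem 1.1}\textit{Let $\Omega$, $\omega$ be as above and fix
$(v_0,v_1),(v_{0d},v_{1d})\in\Hh_1$.}
\begin{description}
\item[\textit{(i)}] \textit{For every $T>0$ and $s\in[0,1]$, we have
$\|X_j\|_s\leq C(1+j)^s\|X_0\|_1$. Thus $g_s\leq s$.}
\item[\textit{(ii)}] \textit{For almost every $T>0$, we have
$g_s\leq\max(0,s-\frac14)$ for all $s\in[0,1]$. Moreover
$\sup_j\int_0^{T_1}\|X_j\|_s^2\,dT<+\infty$ for all $T_1>0$ and
$0\leq s<\frac14$.}
\end{description}

The main result says that (\ref{M}) can fail, and that both bounds on $g_s$
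are attained. In it we take $(v_0,v_1)=0$, so that $X_0$ is an arbitrary
element of $\Hh_1$, independent of $T$.

\head{Theorem 1.2}\textit{Let $\Omega=(0,1)^2$, let $I\subset(0,1)$ be a
non-empty open interval, and let $\omega_0\subset\Omega$ be an open set which
does not meet $I\times(0,1)$. Let $\mathcal T_0\subset(0,+\infty)$ be
non-empty and at most countable. There is an open set $\omega$, with
$\omega_0\subset\omega\subset\omega_0\cup(I\times(0,1))$, for which the
following holds.}
\begin{description}
\item[\textit{(i)}] \textit{There is a real $X_0\in\bigcap_k\Hh_k$ such that
$g_s=s$ for all $s\in[0,1]$ and all $T\in\mathcal T_0$.}
\item[\textit{(ii)}] \textit{For every $T>0$, there is a real $X_0\in\Hh_1$
such that $g_s\geq s-\frac14$ for all $s\in[0,1]$. In particular $M=+\infty$.}
\item[\textit{(iii)}] \textit{There is a real $X_0\in\Hh_1$ such that, for
almost every $T>0$, we have $g_s=\max(0,s-\frac14)$ for all $s\in[0,1]$.}
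\end{description}

In case (i), a smooth target produces iterates which are unbounded in every
space $\Hh_s$, $0<s\leq1$. Trapped rays alone do not cause this.

\head{Theorem 1.3}\textit{Let $\Omega=(0,1)^2$, $\omega=(0,c_0)\times(0,1)$
with $0<c_0<1$, and $T>2(1-c_0)$. Then $M\leq C\|X_0\|_1^2$ for all
$X_0\in\Hh_1$.}

\bigskip

The numerical experiments of \cite{Ph} use $c_0=1/5$ and $T=4$. Assumption
(\ref{M}) is therefore true there. Since $I$ may be as short as we like, it
can be destroyed by adding damping on a set of arbitrarily small area.

\head{Remark}The iteration descends from \cite{Ru} and \cite{BF}, and is a form
of the back-and-forth observer of \cite{RTW}. Under exact observability, for
instance under the geometric control condition \cite{BLR}, each step is a
strict contraction in $\Hh$, and (\ref{M}) follows at once from
(\ref{comm}) below. Without exact observability, Haine \cite{Ha} proved
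convergence in the energy norm on the observable part of the space. Our
examples do not affect that convergence.

The closest results on regularity that we know are those of Dehman and Lebeau
\cite{DL} and of Ervedoza and Zuazua \cite{EZ}. They show that the operator
giving the optimal control preserves Sobolev regularity, assuming exact
observability and smooth cut-offs; see \cite{LN} for experiments. We know of no
earlier result deciding (\ref{M}) in the presence of trapped rays. Part (i) of
Theorem 1.1 is elementary, and its interest lies in its optimality.

Several classical ideas enter the proofs. Theorem 1.1 (ii) combines a
monotonicity argument in the spirit of the Kato--Putnam theorem \cite{Ka} with
Stein's interpolation \cite{St}. Theorem 1.2 borrows two devices from optics,
the Gouy phase shift at a focus and Foucault's knife edge. It also uses the
power functions behind the circular arcs in the spectra of singular integral
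operators \cite{Wi}.

\section{The upper bounds}

\subsection{The back-and-forth operator}

All spaces are complexified. Let
\[
B(u_0,u_1)=(0,1_\omega u_1),\qquad J(u_0,u_1)=(-u_0,u_1),\qquad
S_t=e^{t(A-B)} .
\]
Then $B$ is an orthogonal projection and $X_j=(JS_T)^jX_0$. From $JAJ=-A$ and
$JBJ=B$ we get $JS_TJ=S_T^*$. Hence $X_{2N}=K^NX_0$, where
\begin{equation}\label{KG}
K=K_T=S_T^*S_T,\qquad G=G_T=1-K=2\int_0^TS_t^*BS_t\,dt,\qquad 0\leq G\leq1 .
\end{equation}
The contraction $S_T$ commutes with $A-B$, so it is bounded on $\Hh_s$,
$0\leq s\leq1$, uniformly in $T$. It is therefore enough to study even $j$.
Since $S_T^*$ commutes with $A+B$, we have on $\Hh_1$
\begin{equation}\label{comm}
[A,K]=2S_T^*BS_T-BK-KB,\qquad\|[A,K]\|\leq4 .
\end{equation}
For $z\notin[-1,0]$, put $R(z)=R_T(z)=(z+G)^{-1}$. By (\ref{comm}), the map
$t\mapsto e^{tA}Ge^{-tA}$ is strongly $C^1$, and the same then holds with
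$R(z)$ in place of $G$. So $R(z)$ preserves $\Hh_1$, and
\begin{equation}\label{commR}
[A,R(z)]=R(z)[A,K]R(z).
\end{equation}

We pass from resolvents to powers by Cauchy's formula
\[
G^lK^k=\frac1{2\pi i}\oint(-z)^l(1+z)^kR(z)\,dz,\qquad l=0,1 .
\]
Fix $\vartheta\in(\pi/2,\pi)$ and $N\geq1$, and let $c=|\cos\vartheta|$. The
contour consists of the arc $\{|z|=c/N,\ |\arg z|\leq\vartheta\}$, the two
segments $\{\arg z=\pm\vartheta,\ c/N\leq|z|\leq c\}$, and the arc of
$\{|1+z|=\sin\vartheta\}$ which closes it on the left. On the last arc, $R(z)$
is bounded on $\Hh_1$ by (\ref{commR}). On the segments,
$|1+z|^2\leq1-c|z|$. Consequently, for $0\leq s\leq1$,
\begin{equation}\label{cauchy}
\max_{N\leq k\leq2N}\|G^lK^kX\|_s\leq C\|X\|_1+\int\|z^{l+1}R(z)X\|_s\,d\mu_N(z).
\end{equation}
Here $d\mu_N=\max_{N\leq k\leq2N}|1+z|^k\,|dz|/|z|$ on the first three pieces.
This measure does not depend on $T$, its mass is bounded uniformly in $N$, and
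it is carried by $\{|\arg z|\leq\vartheta,\ c/N\leq|z|\leq1\}$. Note that
$\|zR(z)\|\leq1/\sin\vartheta$ when $|\arg z|\leq\vartheta$.

\bigskip

Finally we compare $G$ with the observation of undamped waves. If $u$ is the
undamped wave with data $X$, let $OX=\partial_tu|_{\omega\times(0,T)}$. The
adjoint is $O^*f=\int_0^Te^{-tA}(0,f(t))\,dt$. For
$f\in L^2(\omega\times(0,T))$, let $(Vf)(t)$ be the restriction to $\omega$ of
the second component of $e^{tA}O^*(1_{(0,t)}f)$. The adjoint $V^*$ is given by
the same formula with $1_{(t,T)}$. Thus $V+V^*=OO^*\geq0$, so that
$\|(1+V)^{-1}\|\leq1$. Also $\|V\|\leq T$. By Duhamel's formula, the velocity
on $\omega$ of the damped wave with data $X$ is $(1+V)^{-1}OX$. Therefore
\begin{equation}\label{GO}
G=2\,O^*(1+V^*)^{-1}(1+V)^{-1}O,\qquad O^*O\leq(1+T)^2G .
\end{equation}

\subsection{Proof of Theorem 1.1}

By (\ref{comm}), $\|[A,K^N]\|\leq4N$. This gives (i) for $s=1$. The other
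cases follow from $\|Y\|_s\leq\|Y\|^{1-s}\|Y\|_1^s$.

For (ii), fix $T_1$ and write $X=X(T)$ for the datum $X_0$ in (\ref{iter}). As
a function of $T$, it is bounded in $\Hh_1$, and it is $C^1$ in $\Hh$ with
bounded derivative. We write $L^2_T$ for $L^2(0,T_1)$.

\step{1} We claim that for all $z>0$,
\begin{equation}\label{ends}
\int_0^{T_1}\left(\|BS_TR(z)X\|^2+\|BR(z)X\|^2\right)dT\leq\frac Cz .
\end{equation}
Let $Y=R(z)X$, so that $\|Y\|\leq C/z$ and $\|GY\|\leq C$. By (\ref{KG}),
\[
\frac d{dT}\langle R(z)X,X\rangle=-2\|BS_TY\|^2+2\re\langle Y,X'\rangle .
\]
Integrating in $T$ bounds the first term of (\ref{ends}). Next, pairing
(\ref{commR}) with $X$ and using (\ref{comm}) gives
\[
-2\re\langle Y,AX\rangle=2\|BS_TY\|^2-2\|BY\|^2+2\re\langle BGY,Y\rangle .
\]
Hence $\|BY\|^2\leq\|BS_TY\|^2+C/z$, and (\ref{ends}) follows.

\step{2} We claim that for $0<s_1<1/2$,
\begin{equation}\label{half}
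\sup_{z>0}\int_0^{T_1}\|zR(z)X\|_{s_1}^2\,dT<+\infty .
\end{equation}
Let $0<h\leq1$. We have $z+G_T\leq z+G_{T+h}$, and also
\[
S_h^*(z+G_T)S_h=(1+z)K_h-K_{T+h}\leq z+G_{T+h}.
\]
Inversion reverses these inequalities. So the operators
\[
Z_1=z(R_T-R_{T+h}),\qquad Z_2=z\left(S_h^{-1}R_T(S_h^*)^{-1}-R_{T+h}\right)
\]
satisfy $0\leq Z_i\leq e^2$, whence $\|Z_iX\|^2\leq e^2\langle Z_iX,X\rangle$.
The function $\phi(T)=\langle zR_TX(T),X(T)\rangle$ is bounded uniformly in
$z$. The quantities $\|X(T+h)-X(T)\|$, $\|(S_h^*)^{-1}X-X\|$ and
$\|S_h^{-1}-e^{-hA}\|$ are $O(h)$. Therefore, uniformly in $z$,
\[
\langle Z_iX,X\rangle=\phi(T)-\phi(T+h)+O(h),\qquad
(Z_2-Z_1)X=(e^{-hA}-1)zR_TX+O(h).
\]
Integration in $T$ gives $\int_0^{T_1}\|(e^{-hA}-1)zR_TX\|^2dT\leq Ch$. This
implies (\ref{half}) because, by the spectral theorem,
\[
\|Y\|_{s_1}^2\leq C\|Y\|^2+C\int_0^1\|(e^{-hA}-1)Y\|^2h^{-1-2s_1}dh .
\]

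\step{3} We now leave the positive axis. Take
$\pi/2<\vartheta<\vartheta_1<\pi$ and put $\tau=1-\vartheta/\vartheta_1$. This
number can be made arbitrarily close to $1/2$. Write $z=e^\zeta$ with
$0\leq\im\zeta\leq\vartheta_1$; the lower half-plane is treated in the same
way.

Let $\Pi$ be the spectral projection of $\langle A\rangle$ on a bounded set.
The function $\Pi\langle A\rangle^{s_1(1+i\zeta/\vartheta_1)}zR(z)X$ is
holomorphic and bounded in the strip, with values in $L^2_T\Hh$. On both
boundary lines it is bounded independently of $\Pi$, by (\ref{half}) and by
$\|zR(z)\|\leq C$. The three lines theorem gives
\begin{equation}\label{sec1}
\|zR(z)X\|_{L^2_T\Hh_{s_1\tau}}\leq C\qquad\text{for }|\arg z|\leq\vartheta .
\end{equation}

Next, $\Psi(z)=z\,(BS_TR(z)X,BR(z)X)\in L^2_T\Hh^2$ is holomorphic and bounded
in the strip, and $\|\Psi(z)\|\leq Cz^{1/2}$ for $z>0$ by (\ref{ends}). The
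subharmonic function
\[
\ln\|\Psi(e^\zeta)\|-\tfrac12\re\zeta\,(1-\im\zeta/\vartheta_1)
\]
is thus bounded above on the boundary lines and grows at most linearly. By the
Phragm\'en--Lindel\"of principle it is bounded above. So
$\|\Psi(z)\|\leq C|z|^{\tau/2}$ for $|\arg z|\leq\vartheta$ and $|z|\leq1$. In
this region, (\ref{comm}), (\ref{commR}) and $\|GR(z)\|\leq C$ give
\[
\|zR(z)X\|_1\leq C\left(1+\|BS_TR(z)X\|+\|BR(z)X\|\right).
\]
Hence
\begin{equation}\label{sec2}
\|zR(z)X\|_{L^2_T\Hh_1}\leq C|z|^{-1+\tau/2}.
\end{equation}

\step{4} Insert (\ref{sec1}) and (\ref{sec2}) in (\ref{cauchy}) with $l=0$.
The $L^2_T$ norm of $\max_{N\leq k\leq2N}\|K^kX\|_s$ is then $O(1)$ if
$s<1/4$, and $O(N^{3/4+\varepsilon})$ for every $\varepsilon>0$ if $s=1$. This
contains the last assertion of (ii). Chebyshev's inequality and the
Borel--Cantelli lemma, along dyadic $N$, show that for almost every $T$ we have
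$g_1\leq3/4$ and $g_s=0$ for all $s<1/4$. Since $s\mapsto g_s$ is convex, (ii)
follows.

\subsection{Proof of Theorem 1.3}

We start with a standard multiplier estimate. Let $u$ be an undamped wave with
data $Z\in\Hh$. Then
\begin{equation}\label{mult}
\|Z\|^2\leq C\|OZ\|^2+C\sup_t\|\partial_2u(t)\|_{L^2(\Omega)}^2 .
\end{equation}
We may assume $u$ real and smooth. Choose $c_1\in(0,c_0)$ with $T>2(1-c_1)$.
Let $q(x_1)$ equal $x_1-1$ on $[c_1,1]$ and be linear on $[0,c_1]$, with
$q(0)=0$. Multiplying the equation by $q\,\partial_1u$ gives
\[
\Big[\int_\Omega q\,\partial_tu\,\partial_1u\Big]_0^T
+\frac12\int_0^T\!\!\int_\Omega q'\left(|\partial_tu|^2+|\partial_1u|^2
-|\partial_2u|^2\right)=0 .
\]
It follows that
\[
\tfrac12\left(T-2(1-c_1)\right)\|Z\|^2\leq
C\int_0^T\!\!\int_{x_1<c_1}\left(|\partial_tu|^2+|\nabla u|^2\right)
+\int_0^T\!\!\int_\Omega|\partial_2u|^2 .
\]
Now multiply the equation by $\xi(x_1)u$, where $0\leq\xi\leq1$ is smooth,
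$\xi=1$ on $[0,c_1]$ and $\xi=0$ on $[c_0,1]$. This bounds
$\int_0^T\!\int_{x_1<c_1}|\nabla u|^2$ by
$\|OZ\|^2+C\|Z\|\sup_t\|u(t)\|_{L^2}$. Poincar\'e's inequality in $x_2$ then
gives (\ref{mult}).

Let $Y=K^NX_0$ and apply (\ref{mult}) to $Z=AY$. The expansion in the functions
$\sin(k\pi x_2)$ reduces both $A$ and $B$. So $D_2=(-\partial_2^2)^{1/2}$
commutes with $K$, and the last term of (\ref{mult}) is at most
$C\|D_2Y\|^2\leq C\|D_2X_0\|^2\leq C\|X_0\|_1^2$. By (\ref{GO}) and
(\ref{comm}),
\[
\|OAY\|^2\leq C\langle GAY,AY\rangle\leq C\left(\|GK^NX_0\|_1+\|X_0\|\right)\|AY\| .
\]
On the support of $\mu_N$, (\ref{commR}) gives
$\|z^2R(z)X_0\|_1\leq C\|X_0\|_1$. So (\ref{cauchy}) with $l=1$ yields
$\|GK^NX_0\|_1\leq C\|X_0\|_1$. We conclude that $\|AY\|\leq C\|X_0\|_1$,
uniformly in $N$.

\section{The loss of regularity}

From now on $\Omega=(0,1)^2$. Theorem 1.2 is obtained by applying the following
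statement infinitely many times.

\head{Theorem 3.1}\textit{Let $I\subset(0,1)$ be a non-empty open interval,
let $\omega_*\subset\Omega$ be an open set which does not meet $I\times(0,1)$,
and let $0<\delta<1/8$. Consider one of the two cases}
\begin{description}
\item[\textit{(a)}] \textit{$\mathcal T$ is a single point of $(0,+\infty)$,
and $\gamma=\delta$;}
\item[\textit{(b)}] \textit{$\mathcal T$ is a compact interval of
$(0,+\infty)$, and $\gamma=\frac14+\delta$.}
\end{description}
\textit{For every small enough $r>0$, there are an open set
$D\subset I\times(0,1)$ and $\ell\in\Hh_1$ with $\|\ell\|_1\leq1$ such that,
for $\omega=\omega_*\cup D$ and $h=r^{1-\delta}$,}
\begin{equation}\label{one}
\max_{0\leq N\leq r^{-1-\delta}}\|(e^{hA}-1)K_T^N\ell\|\geq r^\gamma
\qquad\forall T\in\mathcal T .
\end{equation}

\subsection{Proof of Theorem 1.2}

Let $\delta_n=1/(n+8)$. For odd $n$ we use case (a), taking each point of
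$\mathcal T_0$ infinitely often. For even $n$ we use case (b) with
$\mathcal T_n=[1/n,n]$. Reserve infinitely many disjoint subintervals of $I$.
At step $n$, choose an interval $I_n$ inside the $n$-th one and apply Theorem
3.1 to $I_n$ and $\omega_*=\omega_{n-1}$, with $r_n^{\delta_n}\leq4^{-n}$. This
gives $\gamma_n$, $h_n$, $\ell_n$ and $\omega_n=\omega_{n-1}\cup D_n$.

For odd $n$, replace $\ell_n$ by its spectral projection on
$\{\langle A\rangle\leq r_n^{-2\delta_n}\}$. This changes the left side of
(\ref{one}) by at most $2r_n^{2\delta_n}\leq r_n^{\delta_n}/2$.

If $\omega\supset\omega_n$, Duhamel's formula gives
\[
\|(S^\omega_T-S^{\omega_n}_T)Z\|\leq\int_0^T\|(B^\omega-B^{\omega_n})S_t^{\omega_n}Z\|\,dt .
\]
This tends to $0$ with $|\omega\setminus\omega_n|$, uniformly for bounded $T$
and for $Z$ in a compact subset of $\Hh$. The finitely many iterates of
$\ell_n$ involved in (\ref{one}) describe a compact set as $T$ runs over
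$\mathcal T_n$. Hence, if the later intervals are chosen short enough, the set
$\omega=\bigcup_n\omega_n$ satisfies (\ref{one}) at every step $n$, with right
side $r_n^{\gamma_n}/4$.

Let $\xi_n,\xi_n'$ be independent random variables, uniform on $[-1,1]$, and
put
\[
X_0=\sum_nr_n^{\sqrt{\delta_n}}\left(\xi_n\re\ell_n+\xi_n'\im\ell_n\right).
\]
For (i) we sum over odd $n$ and set $\gamma_\infty=0$. The series then
converges in every $\Hh_k$, since
$\sqrt{\delta_n}-2k\delta_n\geq\delta_n$ for large $n$. For (ii) and (iii) we
sum over even $n$ and set $\gamma_\infty=1/4$. The series then converges in
$\Hh_1$.

Fix $T$, with $T\in\mathcal T_0$ in case (i), and consider the infinitely many
$n$ in the sum for which $T\in\mathcal T_n$. Let $N_n$ realize the maximum in
(\ref{one}). The seminorm $|Y|_n=\|(e^{h_nA}-1)K^{N_n}Y\|$ is at least
$r_n^{\gamma_n}/8$ on $\re\ell_n$ or on $\im\ell_n$. Freeze all the random
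variables except the corresponding one. By the triangle inequality, the values
of this variable for which
\[
|X_0|_n<\tfrac18\,r_n^{\gamma_n+\sqrt{\delta_n}+\delta_n}
\]
form a set of diameter at most $2r_n^{\delta_n}\leq2\cdot4^{-n}$. So, almost
surely, this inequality holds for only finitely many $n$. Since
$\|(e^{hA}-1)Y\|\leq2h^s\|Y\|_s$, we obtain almost surely, for all
$s\in(\gamma_\infty,1]$,
\[
\|K^{N_n}X_0\|_s\geq r_n^{\gamma_\infty-s+o(1)},\qquad N_n\leq r_n^{-1-\delta_n}.
\]
This forces $N_n\to\infty$ and $g_s\geq s-\gamma_\infty$, which proves (ii).
Assertion (i) follows from Theorem 1.1 (i), because $\mathcal T_0$ is
countable. Assertion (iii) follows from Fubini's theorem and Theorem 1.1 (ii).

\subsection{Focusing waves in the plane}

Here is the idea behind Theorem 3.1. We build a converging wave $y$ with only
about $\gamma$ derivatives in $\Hh$. Its singularity crosses a damping arc of
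thickness $r$ exactly at $t=0$. In case (a) it crosses a second arc at $t=T$,
after a focus. In case (b) a wedge at the focus absorbs negative frequencies and
spares positive ones. For a suitable $z$ with $\re z>0$, the singularity cancels
in $(rz+G)y$, up to waves which are strongly damped. So $R(rz)$ sends a regular
datum to a singular one.

We first state three lemmas on waves in $\R^2$. They are proved in the Appendix.

\paragraph{Profiles.}
Let $0<\gamma<1/2$ and $\nu\in\mathbb C$ with $\re\nu=\frac12+\gamma$. Let
$\mathcal P$ be the span of the two functions
$p_\pm(\lambda)=|\lambda|^{-\nu}1_{\pm\lambda>0}$. Write
$\check p(t)=\int e^{-i\lambda t}p(\lambda)\,d\lambda$, in the sense of
distributions. For $\sigma=\pm1$, define on $\mathcal P$ and on $L^2(\R)$
\[
Up=e^{i\frac\pi4\sgn\lambda}p,\qquad(P_\sigma p)^\vee=1_{\{\sigma t<0\}}\check p,
\qquad Q_\sigma=U^\sigma P_\sigma U^{-\sigma}.
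\]

\head{Lemma A}\textit{These operators preserve $\mathcal P$.}

\textit{(a) If $\nu$ is real, then $(z+Q_-+Q_+)(p_+-p_-)=0$ for
$z=1/\cos\pi\gamma-1>0$.}

\textit{(b) If $\gamma>1/4$ and $\im\nu$ is large enough, there is $z$ with
$\re z>0$ such that $(z+Q_-)p_+\in\mathbb Cp_-$.}

\paragraph{Sets.}
Fix $\rho>0$, $T_*\geq2\rho$, $0<d<\rho/8$ and orthonormal vectors
$\theta_0,e$. Fix an open arc $\Theta\ni\theta_0$ of $S^1$ on which
$(\rho+3d)|\theta-\theta_0|<d/2$. For $0<r<d$, define two thin arcs, two discs
and a wedge:
\begin{gather*}
\Gamma_\sigma=\{\rho'\varphi:\ \rho<\rho'<\rho+r,\ \varphi\in\sigma\Theta\},\qquad
D_\sigma=\{|x-\sigma(\rho+2d)\theta_0|<d\},\\
W=\{|x|<d,\ -x\cdot e>|x|/2\}.
\end{gather*}
Fix $0<\varepsilon<1/10$ and put $m=r^{-\varepsilon}$. Only $r\to0$ and
$T\in[2\rho,T_*]$ vary, and constants $C$ do not depend on them. A quantity is
\emph{negligible} if it is $O(r^k)$ for every $k$. We write $x\lesssim y$ for
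$x\leq Cm^{C_0}y$, where $C_0$ is an absolute constant. In particular $C_0$
does not depend on $\varepsilon$.

\paragraph{Amplitudes.}
To $\alpha\in L^2(\R\times S^1)$ we attach a wave, and to a source $f$ an
amplitude:
\begin{align*}
v[\alpha](x,t)&=\int_\R\int_{S^1}e^{i\lambda(x\cdot\theta-t)}|\lambda|^{1/2}
\alpha(\lambda,\theta)\,d\theta\,d\lambda,\\
\mathcal Ef(\lambda,\theta)&=\frac{|\lambda|^{1/2}}{8\pi^2}\int_\R\int_{\R^2}
e^{-i\lambda(x\cdot\theta-t)}f(x,t)\,dx\,dt .
\end{align*}
The Fourier transform in $x$ of $v=v[\alpha]$ is
\begin{equation}\label{four}
\hat v(\lambda\theta,t)=4\pi^2|\lambda|^{-1/2}\left(\alpha(\lambda,\theta)
e^{-i\lambda t}+\alpha(-\lambda,-\theta)e^{i\lambda t}\right).
\end{equation}
Plancherel's theorem and Fourier inversion in polar coordinates give
\begin{equation}\label{emit}
\|\mathcal Ef\|\leq C\|f\|_{L^1_tL^2_x},\qquad
v[\mathcal Ef](t)=\int\cos\big((t-t')\sqrt{-\Delta}\big)f(t')\,dt' .
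\end{equation}
Norms of amplitudes and sources are $L^2$ norms unless otherwise indicated.

\paragraph{Beams.}
Fix an integer $n_0\geq3+1/\varepsilon$. Choose a smooth complex function
$\chi$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, with
$\int\chi'(\lambda)\lambda^{1-\nu-j}d\lambda=0$ for $0\leq j<n_0$. This is
possible because these powers and the constant $1$ are linearly independent.
Integration by parts gives
\begin{equation}\label{mom}
\int_0^\infty(1-\chi)\lambda^{-\nu}d\lambda=0,\qquad
\int_0^\infty\chi\,\lambda^{-\nu-j}d\lambda=0\quad(1\leq j<n_0).
\end{equation}
For $p\in\mathcal P$, put $p^\flat(\lambda)=\chi(|\lambda|/m^3)p(\lambda)$,
which is bounded in $L^2(\R)$. Fix $a\in C_0^\infty(\Theta)$, $a\neq0$, and set
\[
a_m(\theta)=a(\theta)e^{-im\,e\cdot\theta},\qquad
\beta^\pm(p,t_0)=e^{i\lambda t_0}p^\flat(\lambda)\,a_m(\pm\theta).
\]
In the variable $\xi=\lambda\theta$, each derivative of $p^\flat a_m$ gains a
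factor $m/|\xi|\leq|\xi|^{-2/3}$, and $|\xi|\geq m^3$ on the support.
Integration by parts in $\xi$ therefore gives the following property, for
bounded $t$.
\begin{description}
\item[(L)] At any fixed positive distance from the set
$\{x=\pm(t-t_0)\theta:\theta\in\operatorname{supp}a\}$, the wave
$v[\beta^\pm(p,t_0)]$ and its derivatives are negligible, even after
multiplication by any power of $|x|$.
\end{description}

In the next two lemmas, either $\sigma=-1$, or $\sigma=1$ and $T=2\rho$. The
first one describes the transmitted and reflected waves created by a thin arc.

\head{Lemma B}\textit{Let $p\in\mathcal P$, $v=v[\beta^+(p,\rho)]$ and
$f_\sigma=1_{\Gamma_\sigma\times(0,T)}v$. Then
$\|\mathcal E(1_{(t_1,t_2)}f_\sigma)\|\lesssim r$ uniformly in $t_1<t_2$, and}
\[
\frac2r\,\mathcal Ef_\sigma=\beta^+(Q_\sigma p,\rho)
+\beta^-\big(U^{-2\sigma}Q_\sigma p,(1+2\sigma)\rho\big)+\alpha_1+\alpha_2,
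\]
\textit{where $\|(1+|\lambda|)\alpha_1\|\lesssim1$ and
$\|\alpha_2\|\lesssim r^\gamma$. The term $\alpha_1$ does not depend on $T$.}

\head{Lemma C}\textit{(i) For $q\in\mathcal P$, there is a source $f$ carried
by $D_\sigma\times(0,T)$, with $\|f\|\leq C$, such that
$\beta^-(q,(1+2\sigma)\rho)-\mathcal Ef$ is negligible.}

\textit{(ii) The wave $v[\beta^+(p_+,\rho)]$ is negligible in
$L^2(W\times\R)$.}

\textit{(iii) There is a source $f$ carried by $W\times(0,T)$, with
$\|f\|\leq Cr^{\gamma-1/2}$, such that
$\|\beta^+(p_-,\rho)-\mathcal Ef\|\leq Cr^\gamma$.}

\subsection{Proof of Theorem 3.1}

Put $\rho=\frac12\min\mathcal T$ and $T_*=\max\mathcal T$. Take $\nu$ and $z$
from the corresponding case of Lemma A. In case (a), let $p=p_+-p_-$ and
$\Sigma=\{-1,1\}$. In case (b), let $p=p_+$ and $\Sigma=\{-1\}$. Choose
$\varepsilon$ so that $C_0\varepsilon<\gamma\delta$.

\step{1} We place the sets in the square. The reflections in the sides of
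$\Omega$ generate a group $\mathcal G$ which tiles the plane. Let
$\pi:\R^2\to\overline\Omega$ be the folding map.

Choose a point $x_0$, and $\theta_0$ close to the vertical but not vertical, so
that the segment $L=\{x_0+(t-\rho)\theta_0:0\leq t\leq T_*\}$ lies in
$I\times\R$, and the three points $x_0$, $x_0\pm\rho\theta_0$ of $L$ are
interior to tiles. The map $\pi$ preserves the first coordinate on $I\times\R$,
so it is injective on $L$.

We can therefore choose $d$ so small that the closed discs of radius $4d$ around
the three points have the following properties. They lie in $I\times\R$ and in
the interior of tiles. Their images under $\pi$ are disjoint. Their images under
$\mathcal G\setminus\{1\}$ do not meet $L$.

Then choose $\Theta$ so small that
$L_\Theta=\{x_0+(t-\rho)\theta:0\leq t\leq T_*,\ \theta\in\overline\Theta\}$
still lies in $I\times\R$ and misses the latter images. We use the objects of
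Section 3.2 with $x_0$ as origin, and set
\[
D=\pi(\Gamma_-\cup\Gamma_+\cup D_-\cup D_+)\ \text{ in case (a)},\qquad
D=\pi(\Gamma_-\cup D_-\cup W)\ \text{ in case (b)}.
\]

\step{2} We transfer waves to the square by the method of images. For $f$ with
bounded support, let
$\mathcal Ff=\sum_{g\in\mathcal G}\det(g)\,(f\circ g)|_\Omega$. Fix
$\chi_0\in C_0^\infty(\R^2)$ equal to $1$ on $\{|x|\leq3T_*\}$. The map
$(u_0,u_1)\mapsto(u_1,\Delta u_0)$ is an isomorphism from $\Hh$ onto
$L^2\times H^{-1}$, and from $\Hh_1$ onto $H_0^1\times L^2$. So we may define
$Y\alpha=(u_0,u_1)\in\Hh$ by
\[
(u_1,\Delta u_0)=\mathcal F\big(\chi_0\,(v[\alpha],\partial_tv[\alpha])|_{t=0}\big).
\]
The velocity of the undamped wave in $\Omega$ with data $Y\alpha$ is the fold of
the wave in $\R^2$ with these truncated data. By (\ref{four}), (\ref{emit}) and
finite speed of propagation,
\begin{equation}\label{Y}
\|Y\alpha\|\leq C\|\alpha\|,\qquad\|Y\alpha\|_1\leq C\|(1+|\lambda|)\alpha\|,
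\qquad Y\mathcal Ef=O^*\mathcal Ff .
\end{equation}
The last identity holds for sources carried by
$(\pi^{-1}(\omega)\cap\{|x|\leq2\rho\})\times(0,T)$.

Put $y=Y\beta^+(p,\rho)$, $v=v[\beta^+(p,\rho)]$ and
$F=\sum_{\sigma\in\Sigma}\mathcal Ff_\sigma$. By (L), the truncation by
$\chi_0$ has a negligible effect on $v$. Apart from the arcs $\Gamma_\sigma$,
$\sigma\in\Sigma$, and the wedge in case (b), the set $\pi^{-1}(\omega)$ stays
at a fixed positive distance from $L_\Theta$. So (L) and Lemma C (ii) show that
$Oy-F$ is negligible.

\step{3} We compute $(rz+G)y$. The first assertion of Lemma B and (\ref{Y})
give $\|VF\|+\|V^*F\|\lesssim r$. Moreover
\[
\|(1+V^*)^{-1}(1+V)^{-1}F-F\|\leq\|VF\|+\|V^*F\| .
\]
So (\ref{GO}) gives $Gy=2O^*F+O^*F_1$ with $\|F_1\|\lesssim r$. In other words,
\[
(rz+G)y=rY\Big(z\beta^+(p,\rho)+\frac2r\sum_{\sigma\in\Sigma}\mathcal Ef_\sigma\Big)+O^*F_1 .
\]
Expand the right side by Lemma B. By Lemma A, the beams $\beta^+$ add up to zero
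in case (a), and to a fixed multiple of $\beta^+(p_-,\rho)$ in case (b). This
remaining beam is handled by Lemma C (iii), and the beams $\beta^-$ by Lemma C
(i). Let $\ell_0$ be the image under $Y$ of the sum of the terms $\alpha_1$. It
does not depend on $T$. Since $\gamma<1/2$, we obtain
\begin{gather*}
(rz+G)y=r\ell_0+r\ell_1+O^*F_2,\\
\|\ell_0\|_1\lesssim1,\qquad\|\ell_1\|\lesssim r^\gamma,\qquad
\|F_2\|\lesssim r^{\gamma+1/2}.
\end{gather*}
Because $\re z>0$, we have $\|R(rz)\|\leq C/r$. By (\ref{GO}),
\[
\|R(rz)O^*\|\leq C\sup_{x\geq0}\frac{\sqrt x}{|rz+x|}\leq Cr^{-1/2}.
\]
Therefore
\begin{equation}\label{approx}
\|y-rR(rz)\ell_0\|\lesssim r^\gamma .
\end{equation}

\step{4} For $0\leq t\leq h$, the wave $v$ is negligible outside a single tile,
by (L). The map $(\lambda,\theta)\mapsto\lambda\theta$ is injective on
$(\R\setminus\{0\})\times\Theta$, and $1/h\geq2m^3$. So (\ref{four}) gives
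\[
\|v(h)-v(0)\|_{L^2(\R^2)}^2\geq
c\int_{1/h}^{2/h}|e^{-i\lambda h}-1|^2\lambda^{-1-2\gamma}d\lambda=c'h^{2\gamma},
\]
with $c,c'>0$. Hence $\|(e^{hA}-1)y\|\geq ch^\gamma$ for small $r$. By the
choice of $\varepsilon$, we have $m^{C_0}r^\gamma=o(h^\gamma)$. So
(\ref{approx}) gives the same lower bound, with a smaller $c$, for
$rR(rz)\ell_0$ in place of $y$. Now
\[
rR(rz)=\sum_{N\geq0}\frac r{(1+rz)^{N+1}}K^N .
\]
The absolute values of the coefficients have sum at most $1/\re z$, and those
with $N>r^{-1-\delta}$ have negligible sum. Thus
$\|(e^{hA}-1)K^N\ell_0\|\geq ch^\gamma$ for some $N\leq r^{-1-\delta}$. We take
$\ell=\ell_0/\|\ell_0\|_1$ and use $m^{C_0}r^\gamma=o(h^\gamma)$ once more. This
proves (\ref{one}).

\section{Conclusion}

Iterative time reversal can move energy to high frequencies, even though the
damped equation alone does not. For given data in $\Hh_1$, every regularity
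below one quarter of a derivative above the energy space is kept, in mean square
with respect to the control time. At exceptional times no such regularity need
be kept. Assumption (\ref{M}) holds for the square with a lateral strip and
$T>2(1-c_0)$, but it is unstable under additions of small area. We have not
decided whether it can fail, for large $T$, when $\omega$ has a smooth boundary.
Nor have we decided whether the mean square bound of Theorem 1.1 holds at
$s=1/4$.

\section{Appendix}

\subsection{Proof of Lemma A}

Let $\kappa=e^{i\pi(1-\nu)/2}$, so that $\kappa^2-\kappa^{-2}=2i\sin\pi\nu\neq0$.
Since $0<\re\nu<1$,
\[
\check p_\pm(t)=\Gamma(1-\nu)\,|t|^{\nu-1}\kappa^{\mp\sgn t},
\]
where $\Gamma$ is Euler's function. The transform of
$\kappa p_--\kappa^{-1}p_+$ vanishes for $t<0$. Comparing values for $t>0$, we
find
\[
P_-p_\pm=\frac{\kappa^{\mp1}}{2i\sin\pi\nu}\left(\kappa p_--\kappa^{-1}p_+\right).
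\]
So $P_-$ and $P_+=1-P_-$ preserve $\mathcal P$, and
\[
Q_-p_+=\frac{ip_--\kappa^{-2}p_+}{2i\sin\pi\nu},\qquad
Q_-p_-=\frac{ip_++\kappa^2p_-}{2i\sin\pi\nu}.
\]
The reflection $\lambda\mapsto-\lambda$ exchanges $p_+$ with $p_-$ and $Q_-$
with $Q_+$. Hence $(Q_-+Q_+)p_\pm=p_\pm+p_\mp/\sin\pi\nu$, which gives (a).

For (b), take $z=(\kappa^4-1)^{-1}$. We have
$\re\kappa^4=-e^{2\pi\im\nu}\cos2\pi\gamma$. This exceeds $1$ when
$1/4<\gamma<1/2$ and $\im\nu$ is large, and then $\re z>0$.

\subsection{Proof of Lemma B}

For a function $b$ on $S^1$ and $\mu\in\R$, put
\[
\mathcal I_\mu b(\varphi)=|\mu|^{1/2}\int_{S^1}e^{i\mu\varphi\cdot\theta}b(\theta)\,d\theta .
\]
This operator commutes with the angular derivative. Van der Corput's lemma,
applied to the integral and to its derivative in $\mu$, gives for
$\rho\leq\rho'\leq\rho+r$
\begin{equation}\label{vdc}
|\mathcal I_\mu b|\leq C\|b\|_{H^1},\qquad
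|\mathcal I_{\lambda\rho'}b-\mathcal I_{\lambda\rho}b|\leq
C\min\big(1,r(1+|\lambda|)\big)\|b\|_{H^1}.
\end{equation}
For $|\mu|\geq1$ and $k\geq1$, the stationary phase formula
\cite[Theorem 7.7.5]{Ho} reads
\begin{equation}\label{sp}
\mathcal I_\mu b(\varphi)=\sqrt{2\pi}\sum_\pm e^{\pm i(\mu-\frac\pi4\sgn\mu)}
\sum_{j<k}\mu^{-j}(L_j^\pm b)(\pm\varphi)+O\big(|\mu|^{-k}\|b\|_{C^{2k+2}}\big).
\end{equation}
Here $L_0^\pm=1$ and $L_j^\pm$ is a differential operator of order $2j$.

In polar coordinates, and for a source $f$ carried by $\rho<|x|<\rho+r$,
\begin{align}
v(\rho'\varphi,t)&=\rho'^{-1/2}\int e^{i\lambda(\rho-t)}p^\flat(\lambda)\,
\mathcal I_{\lambda\rho'}a_m(\varphi)\,d\lambda,\label{trace}\\
\mathcal Ef(\lambda,\cdot)&=\frac1{8\pi^2}\int_\rho^{\rho+r}\rho'^{1/2}\,
\mathcal I_{-\lambda\rho'}\Big(\int e^{i\lambda t}f(\rho'\,\cdot,t)\,dt\Big)d\rho' .
\label{ring}
\end{align}
Let $\mathcal X=L^2(\R;H^1(S^1))$, the first variable being $t$ or $\lambda$.
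From (\ref{vdc}) and (\ref{ring}),
\begin{equation}\label{ringb}
\|\mathcal Ef\|\leq Cr\sup_{\rho'}\|f(\rho'\,\cdot,\cdot)\|_{\mathcal X}.
\end{equation}

\step{1} Take $\psi\in C_0^\infty(\sigma\Theta)$ equal to $1$ near
$\sigma\operatorname{supp}a$. By (L) and (\ref{emit}), replacing
$1_{\sigma\Theta}(\varphi)$ by $\psi(\varphi)$ in $f_\sigma$ has a negligible
effect. By (\ref{vdc}), (\ref{trace}) and Plancherel's theorem in $t$, we have
$\|\psi v(\rho'\,\cdot,\cdot)\|_{\mathcal X}\lesssim1$. With (\ref{ringb}), this
proves the first assertion.

For every $q\in\mathcal P$,
\begin{equation}\label{tail}
\big\|\min\big(1,r(1+|\lambda|)\big)\,q^\flat\big\|_{L^2(\R)}\leq Cr^\gamma .
\end{equation}
So we may also replace $v(\rho'\varphi,t)$ by $v(\rho\varphi,t)$. By
(\ref{vdc}) and (\ref{ringb}), the resulting error in
$r^{-1}\mathcal Ef_\sigma$ is $\lesssim r^\gamma$.

\step{2} Let $t_\sigma=(1+\sigma)\rho$, so that $t_-=0$ and $t_+=2\rho$. Let
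$q=U^{-\sigma}p$. Apply (\ref{sp}) with $k=n_0$ in (\ref{trace}). On the
support of $\psi$ only the sign $\sigma$ contributes, and
\[
\psi(\varphi)v(\rho\varphi,t)=\sqrt{\frac{2\pi}\rho}\sum_{j<n_0}\rho^{-j}\,
(\lambda^{-j}q^\flat)^\vee(t-t_\sigma)\,(L_j^\sigma a_m)(\sigma\varphi)
\]
up to an error of norm at most $Cm^{2n_0+3}m^{-3n_0}\leq Cr$ in $\mathcal X$.
The functions $\lambda^{-j}q^\flat$ are symbols supported in
$|\lambda|\geq m^3$. So their transforms are negligible in
$L^2(|t|\geq2\rho)$. In the sum we may thus replace the cut-off $1_{(0,T)}(t)$
by $1_{\{\sigma(t-t_\sigma)<0\}}$. From now on, nothing depends on $T$.

\step{3} We check that this cut-off creates no jump. For $j\geq1$, the function
$(\lambda^{-j}q^\flat)^\vee$ has norm at most $Cm^{-3(j-1)}$ in $H^1(\R)$, and
it vanishes at $0$ by (\ref{mom}). The same bound therefore holds after
truncation to a half-line. Also $\|L_j^\sigma a_m\|_{H^1}\leq Cm^{2j+1}$, and
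the product of the two bounds is at most $Cm^3$.

For $j=0$, the function $P_\sigma(q^\flat)-(P_\sigma q)^\flat$ is bounded in
$L^2$, and its transform is
\[
\big(P_\sigma q-(P_\sigma q)^\flat\big)^\vee-1_{\{\sigma t<0\}}(q-q^\flat)^\vee .
\]
For any $q'\in\mathcal P$, the function $(q'-q'^\flat)^\vee$ is smooth, vanishes
at $0$ by (\ref{mom}), and has a derivative of norm at most $Cm^3$ in $L^2$. So
the displayed function has norm at most $Cm^3$ in $H^1(\R)$.

Altogether, the integral $\int e^{i\lambda t}\cdots dt$ of the modified source
equals
\[
2\pi\sqrt{\frac{2\pi}\rho}\;e^{i\lambda t_\sigma}
\Big((P_\sigma q)^\flat(\lambda)\,a_m(\sigma\varphi)+b_1(\lambda,\varphi)\Big),
\qquad\|(1+|\lambda|)b_1\|_{\mathcal X}\lesssim1 .
\]

\step{4} Insert this in (\ref{ring}) and replace $\rho'$ by $\rho$. By
(\ref{vdc}) and (\ref{tail}),
\[
\frac2r\,\mathcal Ef_\sigma=\frac{e^{i\lambda t_\sigma}}{\sqrt{2\pi}}\,
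\mathcal I_{-\lambda\rho}\Big((P_\sigma q)^\flat\,a_m(\sigma\,\cdot)+b_1\Big)
+\alpha_2,\qquad\|\alpha_2\|\lesssim r^\gamma .
\]
For $|\lambda|\geq m^3$, formula (\ref{sp}) with $k=1$ gives
\[
\frac1{\sqrt{2\pi}}\,\mathcal I_{-\lambda\rho}\big(a_m(\sigma\,\cdot)\big)(\theta)
=e^{-i\sigma\lambda\rho}U^\sigma a_m(\theta)
+e^{i\sigma\lambda\rho}U^{-\sigma}a_m(-\theta)+O(m^4/|\lambda|).
\]
The two main terms produce the two beams of the statement. The remainder and the
contribution of $b_1$ make up $\alpha_1$.

\subsection{Proof of Lemma C}

(i) Let $\alpha=\beta^-(q,(1+2\sigma)\rho)$. Consider the times
$t=t_\sigma-\sigma t'$ with $7d/4<t'<9d/4$. They form a subinterval of $(0,T)$.
At these times, the set appearing in (L) consists of points
$\sigma(\rho+t')\theta$, which are within $3d/4$ of the centre of $D_\sigma$.
Take a smooth function $\phi$, compactly supported in this time interval, with
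$\int\phi=2$. By (\ref{four}),
\[
\mathcal E(\phi\,v[\alpha])(\lambda,\theta)=\alpha(\lambda,\theta)
+\frac12\,\alpha(-\lambda,-\theta)\int\phi(t)e^{2i\lambda t}dt .
\]
The last term is negligible, since $|\lambda|\geq m^3$ on its support. By (L)
and (\ref{emit}), the source $f=1_{D_\sigma}\phi\,v[\alpha]$ has the required
properties.

\bigskip

(ii) Let $x\in W$ and $\lambda>0$. The vector $\xi=\lambda x-me$ lies in the
convex cone $\{-\xi\cdot e\geq|\xi|/2\}$, and $|\xi|\geq m+\lambda|x|/2$. On
$\Theta$ we have $|\theta-\theta_0|<1/16$, so the angular derivative of
$\xi\cdot\theta$ has modulus at least $|\xi|/4$. Integration by parts gives, for
every $k$,
\[
\Big|\int_{S^1}e^{i\lambda x\cdot\theta}a_m(\theta)\,d\theta\Big|
\leq C_k(m+\lambda|x|)^{-k}.
\]
By Plancherel's theorem in $t$, for $k\geq2$ the square of the norm in question
is at most
\[
C_k\int|p_+^\flat|^2\lambda\int_{\R^2}(m+\lambda|x|)^{-2k}dx\,d\lambda
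\leq C_k'm^{2-2k}.
\]

\bigskip

(iii) Let $\chi_1\in C_0^\infty(-2,2)$ equal $1$ on $[-1,1]$, and put
$\tilde p(\lambda)=\chi_1(r\lambda)p_-^\flat(\lambda)$. Then
$\|p_-^\flat-\tilde p\|\leq Cr^\gamma$. Take a Schwartz function $\Phi$ on
$\R^2$ with $\hat\Phi=a$ on $S^1$, and define
\[
\tilde f(x,t)=4\pi\int e^{i\lambda(\rho-t)}\,\tilde p(\lambda)\,|\lambda|^{3/2}
\,\Phi(\lambda x-me)\,d\lambda .
\]
A direct computation gives
\[
\mathcal E\tilde f=e^{i\lambda\rho}\tilde p(\lambda)a_m(\theta),\qquad
\|\tilde f\|^2=C\int|\tilde p|^2|\lambda|\,d\lambda\leq Cr^{2\gamma-1}.
\]
We take $f=1_{W\times(0,T)}\tilde f$. By (\ref{emit}), it remains to see that
$\tilde f-f$ is negligible in $L^1_tL^2_x$. On the support of $\tilde p$ we have
$\lambda<0$ and $m^3\leq|\lambda|\leq2/r$.

If $t\notin(0,T)$, then $|t-\rho|\geq\rho$. Each integration by parts in
$\lambda$ then gains a factor $Cm/(|\lambda||t-\rho|)\leq Cm^{-2}/|t-\rho|$ in
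$L^2_x$, so this part is negligible.

For the times $t\in(0,T)$, observe that for small $r$ the disc of centre
$-me/|\lambda|$ and radius $m/(2|\lambda|)$ lies in $W$. Hence
$|\lambda x-me|\geq m/2$ for $x\notin W$. The rapid decay of $\Phi$ shows that
this part is negligible too.

\end{document}
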